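# Limits of Collaborative Analysis for Paired A/B Testing Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two A/B tests share their users, a treatment effect can be estimated from its own experiment (single analysis), from within-user differences (paired analysis), or from both (collaborative analysis). Zhang, Kang and Deng found the best linear unbiased collaborative estimator in a model with an additive user effect and unspecified noise distributions. We study how far nonlinear estimators can improve on it when the user effects and errors are mutually independent.

If their densities are log-concave, we prove that the Fisher information of collaborative analysis is at most the sum of those of single and paired analysis. Exponential laws give equality for every choice of variances. For log-concave noise and balanced orthogonal designs, the collaborative minimax risk is also within a universal factor of the better of the other two, at every sample size.

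Without log-concavity there is no such limit. We construct singular noise laws under which the linear single and paired estimators are arbitrarily close to minimax for their own data, in every balanced orthogonal design. Yet four users determine both treatment effects exactly. Three users never suffice. The bounds and the exact-recovery example extend to $K$ experiments, with constants and sample sizes depending on $K$.

## 1 Introduction

### 1.1 Background and Motivation

Online platforms often expose one user to several experiments, and that user's outcomes share an individual effect. Zhang et al. (2024) exploit this for a pair of A/B tests. They combine a single analysis estimator and a paired analysis estimator with optimal weights. For balanced orthogonal designs and known variances, they show that the result is the best linear unbiased estimator.

Their model leaves the noise distributions unspecified, so linear estimators need not be optimal. Some improvement is unsurprising: with non-normal noise, single and paired analysis can each be improved separately. The question particular to paired tests is whether the joint outcomes hold information that neither analysis reveals.

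For linear estimators, the variance formulas of Zhang et al. imply

$$
\frac{1}{\mathrm{Var}(\text{collaborative})}\le \frac{1}{\mathrm{Var}(\text{single})}+\frac{1}{\mathrm{Var}(\text{paired})}. \tag{1}
$$

Linear collaboration therefore at most halves the better of the two variances. We ask whether a limit of this kind holds for all estimators.

### 1.2 Related Literature

Fisher et al. (2024) extend collaborative analysis to several experiments with covariates and bound the variance of generalized least squares over designs. Their bounds also concern linear estimators. For one experiment, Athey et al. (2023) study the gains from non-normal outcomes.

Fisher information is not subadditive over dependent observations. Radaelli et al. (2022) give examples in both directions and note that subadditivity holds for a positively correlated normal pair with equal variances. The inequality of Carlen (1991) concerns the trace of the information matrix and is a superadditivity statement. The argument of Stam (1959) bounds the collaborative information by that of the unobserved noise components. This bound is exact for normal noise but vacuous for exponential noise, where ours is exact. Börgers et al. (2013) study the related decision-theoretic question of when two signals are substitutes. Our proof uses monotonicity properties of log-concave laws in the tradition of Efron (1965).

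Bobkov et al. (2012) show that a nearly normal sum can have independent summands that are far from normal in total variation. Kagan et al. (2013) prove finite-sample inequalities for Pitman estimators and observe that zero variance would require an extremely irregular family. Our example has zero variance although every reduced analysis is nearly normal. It borrows the lacunary frequencies of Riesz products (Zygmund, 1959) and the idea of additive secret sharing. It was also prompted by the set of Keleti (1998), which has full dimension although a nonzero difference of two of its points determines both.

### 1.3 Our Contribution and Paper Outline

We prove a sharp Fisher information version of (1) for independent log-concave noise, and we show that it fails by an infinite factor for general independent noise. To our knowledge both results are new.

Section 2 gives the information inequality. For balanced orthogonal designs it also gives a finite-sample risk comparison and a condition under which the linear collaborative estimator is nearly minimax. Section 3 extends the lower bound to partially paired tests. Section 4 gives the exact-recovery example and a version with smooth densities. Section 5 compares three noise models, and Section 6 concludes. All proofs are in the Appendix.

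## 2 Fully Paired A/B Tests with Log-Concave Noise

There are $K\ge2$ experiments on $n$ users, with $K=2$ for paired tests. The outcomes are

$$
y_{i,k}=u_i+\alpha_k+x_{i,k}\beta_k+\epsilon_{i,k},\qquad k=1,\dots,K, \tag{2}
$$

where the design $x_{i,k}\in\{-1,1\}$ is fixed. Throughout, all $u_i$ and $\epsilon_{i,k}$ are mutually independent, with laws that do not depend on $i$. They have mean zero and finite positive variances $\tau^2$ and $\sigma_k^2$. The target is $\beta_1$.

Set $y_{i,0}=0$, $\epsilon_{i,0}=-u_i$, $\sigma_0=\tau$ and $\alpha_0=\beta_0=0$, so that (2) also holds for $k=0$. The *noise laws* are the laws of $\epsilon_0,\dots,\epsilon_K$, where we drop the user index.

**Assumption 1.** The design is balanced and orthogonal: $\mathbf 1_n,\mathbf x_1,\dots,\mathbf x_K$ are mutually orthogonal, where $\mathbf x_k=(x_{i,k})_{i\le n}$.

**Assumption 2.** Each noise law has a log-concave density.

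Assumption 2 covers normal, logistic, Laplace, exponential and uniform noise. The $K+1$ laws may differ.

### 2.1 Analysis of A/B Tests with Shared Users

Let $\mathcal C=\{0,2,\dots,K\}$. For $j\in\mathcal C$, *comparison $j$* is $y_{i,1}-y_{i,j}$, and its noise is $D_j=\epsilon_1-\epsilon_j$.

**Single Analysis** uses comparison $0$, which is $y_{i,1}$ itself.

**Paired Analysis** uses one comparison $j\ge2$.

**Collaborative Analysis** uses all comparisons, or equivalently all outcomes.

For nonempty $S\subseteq\mathcal C$, let $R_S$ be the minimax mean squared error for $\beta_1$ based on the comparisons in $S$. The supremum is over all intercepts and treatment effects. The infimum is over all estimators, which may depend on the noise laws.

Under Assumption 1, average the estimators $n^{-1}\sum_i x_{i,1}(y_{i,1}-y_{i,j})$, $j\in S$, with weights proportional to $\sigma_j^{-2}$. The result is unbiased with variance $v_S/n$, where

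$$
v_S=\sigma_1^2+\Big(\sum_{j\in S}\sigma_j^{-2}\Big)^{-1}.
$$

For $K=2$, the three choices of $S$ give the three estimators of Zhang et al. (2024).

For a random vector $\xi$, the Fisher information about $\theta$ in $\theta\mathbf 1+\xi$ is

$$
J(\xi)=\sup_{t\ne0}\,4t^{-2}H^2(\xi,\xi+t\mathbf 1),\qquad H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2 .
$$

This is the usual quantity for smooth positive densities, and it may be infinite. Put $J_S=J((D_j)_{j\in S})$. We use the subscript $j$ for $S=\{j\}$ and the subscript $c$ for $S=\mathcal C$. Under Assumption 1,

$$
\frac1{nJ_S}\le R_S\le\frac{v_S}{n}. \tag{3}
$$

The first inequality is the minimax Cramér–Rao bound, recalled in Appendix A.1. For normal noise, $J_S=1/v_S$ and the two bounds agree.

### 2.2 Limits of Collaborative Estimators

Call a noise law *smoothed* if it is a log-concave law convolved with a nondegenerate normal law. For smoothed laws, let $p$ be the density of $D=(D_j)_{j\in\mathcal C}$ and let $p_j$ be that of $D_j$. The corresponding scores are

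$$
\psi=-\sum_{j\in\mathcal C}\partial_j\log p,\qquad s_j=-(\log p_j)'.
$$

Inside expectations, these are evaluated at $D$ and $D_j$. The results of this section rest on the following comparison.

**Lemma 1.** *For smoothed noise laws, $\psi$ is nondecreasing in each coordinate, and $E[\psi\mid D_j]=s_j$. For every coordinatewise nondecreasing $G$ with $EG(D)^2<\infty$,*

$$
E[G\psi]\le E\Big[G\sum_{j\in\mathcal C}s_j\Big]. \tag{4}
$$

*Consequently, for every convex $\Phi$ of at most quadratic growth,*

$$
E\Phi(\psi)\le E\Phi\Big(\sum_{j\in\mathcal C}s_j\Big). \tag{5}
$$

**Proposition 1.** *Under Assumption 2,*

$$
J_c\le\sum_{j\in\mathcal C}J_j. \tag{6}
$$

*For any $\sigma_0,\dots,\sigma_K$, equality holds when $\epsilon_k/\sigma_k+1$ is standard exponential for every $k$. In that case $J_j=1/(\sigma_1\sigma_j)$.*

For a pair of tests, collaboration thus at most doubles the information of the better separate analysis. The right side of (6) involves only one-dimensional laws of observable comparisons.

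Inequality (6) is uninformative when some $J_j$ is infinite, as happens for uniform noise. The next result covers this case as well.

**Proposition 2.** *Under Assumptions 1 and 2, at every sample size,*

$$
R_c^{-1/2}\le\sqrt{48}\,\sum_{j\in\mathcal C}R_j^{-1/2}.
$$

*In particular, $\min_jR_j/(48K^2)\le R_c\le\min_jR_j$.*

For fixed $K$ and log-concave noise, collaboration therefore never improves the rate of convergence beyond that of the best comparison. We do not claim that the factor $48K^2$ is sharp.

The third result concerns the linear collaborative estimator itself. The product $v_jJ_j\ge1$ is the ratio of the variance of the linear estimator for comparison $j$ to its Cramér–Rao bound.

**Proposition 3.** *Fix $K$, the variances and $\eta>0$. There is $\delta>0$ such that, if Assumption 2 holds and $v_jJ_j\le1+\delta$ for all $j\in\mathcal C$, then $v_cJ_c\le1+\eta$. Under Assumption 1 it follows that*

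$$
R_c\ge\frac{1}{1+\eta}\cdot\frac{v_c}{n}.
$$

## 3 Partially Paired A/B Tests with Log-Concave Noise

Now allow any design and any fixed pattern of missing outcomes. Let $m_j$ be the number of users for whom comparison $j$ is observed.

**Proposition 4.** *Under Assumption 2, every estimator of $\beta_1$ has worst-case mean squared error at least*

$$
\Big(\sum_{j:\,m_j>0}m_jJ_j\Big)^{-1}.
$$

For $K=2$, suppose that $n_0$ users have both outcomes and $n_1$ have only the first. The bound is then $\{(n_0+n_1)J_0+n_0J_2\}^{-1}$. Its two terms are the total information available to single analysis and to paired analysis.

## 4 Collaborative Analysis without Log-Concavity

The next result shows that Propositions 1–4 all fail without Assumption 2.

**Proposition 5.** *For each $K\ge2$ there is a class $\mathcal E$ of noise laws with the following properties.*

*(i) For every design satisfying Assumption 1 with $n\ge K+2$, there is a Borel estimator, depending only on the design, that equals $(\alpha_k,\beta_k)_{k=1}^K$ with probability one. This holds for all parameter values and all noise laws in $\mathcal E$.*

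*(ii) For any variances and any $\eta\in(0,1)$, the class $\mathcal E$ contains noise laws with those variances such that $v_SJ_S\le1/(1-\eta)$ for every nonempty proper subset $S$ of $\mathcal C$. Under Assumption 1, at every sample size, these subsets therefore satisfy*

$$
R_S\ge(1-\eta)\,v_S/n.
$$

*The same laws satisfy these bounds with any other experiment as the target.*

For $K=2$, part (i) covers every balanced orthogonal design, beginning with four users. Take $\eta=0.01$. However many users are available, no nonlinear method lowers the worst-case risk of single or paired analysis by more than one percent. The best linear combination of the two has variance $v_c/n$, while the collaborative minimax risk is zero. For larger $K$, omitting any one of the other experiments restores almost the whole linear risk.

*Remark 1.* Three users never suffice, whatever the design and the noise laws. If $n\le3$, one arm of experiment 1 is empty or has one user. In the first case $\beta_1$ is not identifiable. In the second, reveal all other arm means and all noise terms except that user's $\epsilon_{i,1}$. The remaining arm mean is observed once with error $\epsilon_{i,1}$. Lemma 2(a) in the Appendix then gives $R_c\ge\sigma_1^2/4$.

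In the construction, each noise component encodes its own value in its phases at very high frequencies. Other components mask these phases, unless all $K+1$ components are combined. Exact decoding needs outcomes of infinite precision. An arbitrarily large gain nevertheless survives smoothing.

**Proposition 6.** *Let $K=2$. For any variances and any $\eta\in(0,1)$, there are noise laws with those variances, smooth positive densities and finite Fisher informations such that, for every design satisfying Assumption 1,*

$$
R_0\ge(1-\eta)\frac{v_0}n,\qquad R_2\ge(1-\eta)\frac{v_2}n,\qquad R_c\le\eta\,\frac{v_c}n .
$$

*The last bound is achieved by an unbiased estimator.*

## 5 Numerical Illustration

Let $K=2$ and $\tau=\sigma_1=\sigma_2=1$, under Assumption 1. The linear single and paired estimators have variance $2/n$, and the linear collaborative estimator has variance $1.5/n$, whatever the noise laws. The entries below follow from the formulas above and involve no simulation.

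| Noise laws | $J_0$ and $J_2$ | $J_c$ | Collaborative minimax risk |
|---|---|---|---|
| Normal | $1/2$ | $2/3$ | $1.5/n$ |
| Exponential (Proposition 1) | $1$ | $2$ | at least $0.5/n$ |
| Proposition 5, $\eta=0.01$ | between $0.5$ and $0.506$ | $\infty$ | $0$ |

The first and third rows have almost the same single and paired information.

## 6 Conclusion and Discussion

With independent log-concave noise, the linear inequality (1) has an exact counterpart for Fisher information. For fixed variances, the linear collaborative estimator is then nearly minimax whenever its ingredients are nearly efficient. With moment assumptions alone, even four users can make its entire error removable. Nearly normal behavior of each outcome and of their difference therefore does not certify that linear collaboration is efficient.

The examples of Section 4 mark the limits of the model and are not proposed as practical methods. The upper bounds used in Propositions 2 and 6 rely on known noise laws. The lower bounds remain valid when the laws are unknown.

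We have not determined the best constant in Proposition 2. The proof of Proposition 3 uses compactness and gives no explicit dependence of $\delta$ on $\eta$.

## A Appendix

We use the following published results.

- Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, $D$ has a log-concave density under Assumption 2.
- Two nondecreasing square-integrable functions of independent real random variables have nonnegative covariance (Harris's inequality; see Esary et al., 1967).
- If a sum of two independent random variables is normal, both are normal, possibly degenerate (Cramér, 1936).
- Log-concave densities that converge weakly to a density also converge almost everywhere and in $L^1$ (Cule and Samworth, 2010, Proposition 2).
- If finite differentiable convex functions on $\mathbb R^K$ converge on a dense set to another such function, their gradients converge everywhere (Rockafellar, 1970, Theorems 10.8 and 25.7).
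- An injective Borel map from a Borel subset of a Euclidean space into a Euclidean space has a Borel image and a Borel inverse (the Lusin–Souslin theorem; Kechris, 1995, Section 15.A).

### A.1 Preliminaries on Location Problems

Let $\Delta(t)$ be the total variation distance between $\xi$ and $\xi+t\mathbf 1$, and put $M(\xi)=\sup_{t>0}\Delta(t)/t$. We need three elementary facts.

**(F1)** If $\xi$ has a positive, locally Lipschitz density $g$, let $\psi_g$ be the derivative of $-\log g$ in the direction $\mathbf 1$. Then $J(\xi)=E\psi_g^2$ and $M(\xi)=\frac12E|\psi_g|$. The upper bounds follow by integrating along the shift, and the lower bounds follow from Fatou's lemma.

**(F2)** Both $J$ and $M$ are unchanged under $\xi\mapsto-\xi$. They are subadditive over independent blocks of $\xi$, and they do not increase when an independent vector is added. These properties are inherited from $H^2$ and total variation.

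**(F3)** Under Assumption 2, add independent $N(0,\nu)$ variables to all noise terms. As $\nu\to0$, the values of $J$ and $M$ for any array of comparison noises converge to their original values. Indeed, they cannot exceed those values by (F2), and the distances converge for each fixed $t$ because the densities converge in $L^1$.

Let $\xi\in\mathbb R^m$ have finite second moments, and observe $Y=\theta\mathbf 1+\xi$. The vector $A=(\xi_l-\xi_1)_{l\le m}$ is observable. Pitman's estimator $Y_1-E[\xi_1\mid A]$ is unbiased, with constant risk

$$
\varrho(\xi)=E\,\mathrm{Var}(\xi_1\mid A).
$$

Part (a) of the next lemma is classical.

**Lemma 2.** *(a) The Bayes risk under the uniform prior on $[-L,L]$ tends to $\varrho(\xi)$ as $L\to\infty$. Hence $\varrho(\xi)$ is the minimax risk. Moreover, $\varrho(\xi)\ge1/J(\xi)$.*

*(b) If $\xi$ has a log-concave density, then*

$$
\frac1{12M(\xi)^2}\le\varrho(\xi)\le\frac2{M(\xi)^2}.
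$$

*Proof.* (a) Write $\theta=LU$, with $U$ uniform on $[-1,1]$. The posterior law of $\xi_1$ is its conditional law given $A$, restricted to $[\xi_1+L(U-1),\,\xi_1+L(U+1)]$. These intervals increase to $\mathbb R$ almost surely. By Fatou's lemma, the lower limit of the Bayes risk is at least $\varrho$. Pitman's estimator shows that the Bayes risk never exceeds $\varrho$.

Let $T$ be Pitman's estimator and let $P_t$ be the law of $Y$ at $\theta=t$. Apply Cauchy–Schwarz to $t=\int(T-t/2)(dP_t-dP_0)$ to get

$$
t^2\le4(\varrho+t^2/4)H^2(P_0,P_t)\le t^2J(\xi)(\varrho+t^2/4).
$$

Letting $t\to0$ gives $\varrho\ge1/J(\xi)$.

(b) Let $f_A$ be the conditional density of $\xi_1$ given $A$. It is log-concave, and

$$
1-\Delta(t)=E\int\min\{f_A(z),f_A(z-t)\}\,dz. \tag{7}
$$

The total variation distance between $f_A$ and its shift by $t$ is at least the mass of any interval of length $t$. Fatou's lemma therefore gives $M\ge E\|f_A\|_\infty$. A density bounded by $h$ has variance at least $1/(12h^2)$. Jensen's inequality now gives the lower bound.

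For the upper bound, let $g$ be the density of $\xi$. The function $\min\{g(z),g(z-t\mathbf 1)\}$ is jointly log-concave in $(z,t)$. By Prékopa's theorem, $-\log(1-\Delta(t))$ is convex, and it vanishes at zero. Hence

$$
-t^{-1}\log(1-\Delta(t))\ge\Delta(t')/t'\qquad(0<t'<t).
$$

Since $\Delta$ is subadditive, the supremum of the right side over $t'<t$ is $M$. Thus $1-\Delta(t)\le e^{-Mt}$.

If $z_A$ is a mode of $f_A$, the inner integral in (7) is at least $P(|\xi_1-z_A|>t\mid A)$. To see this, integrate over $z<z_A$ and over $z>z_A+t$. Therefore

$$
\varrho\le\int_0^\infty2t\,(1-\Delta(t))\,dt\le2/M^2.\qquad\square
$$

To obtain the lower bound in (3), set all parameters except $\beta_1$ to zero. Then

$$
x_{i,1}(y_{i,1}-y_{i,j})=\beta_1+x_{i,1}D_{i,j}. \tag{8}
$$

This is a location problem with information at most $nJ_S$ by (F2), so Lemma 2(a) applies.

### A.2 Proof of Lemma 1

Write the density of $\epsilon_k$ as $f_k=e^{-U_k}$. For a smoothed law, $U_k$ is smooth and convex, and $f_k$, $f_k'$ and $U_k''$ are bounded. Thus $U_k'(\epsilon_k)$ is square-integrable, and we may differentiate

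$$
p(d)=\int f_1(z)\prod_{j\in\mathcal C}f_j(z-d_j)\,dz
$$

under the integral. With $\psi_j=-\partial_j\log p$, this gives

$$
\psi_j(d)=-E[U_j'(\epsilon_1-d_j)\mid D=d],\qquad \psi(d)=E[U_1'(\epsilon_1)\mid D=d]. \tag{9}
$$

The second identity follows by summing the first over $j$ and integrating by parts in $z$. The same calculation for one comparison gives

$$
s_j=-E[U_j'(\epsilon_j)\mid D_j]=E[U_1'(\epsilon_1)\mid D_j].
$$

Hence $E[\psi_j\mid D_j]=E[\psi\mid D_j]=s_j$.

Increasing $d_l$ to $d_l'$ multiplies the conditional density of $\epsilon_1$ by a constant times

$$
\exp\{U_l(z-d_l)-U_l(z-d_l')\}.
$$

This factor is nondecreasing in $z$, so the conditional law of $\epsilon_1$ is stochastically nondecreasing in $d_l$. By (9), $\psi$ is nondecreasing in every coordinate, while $\psi_j$ is nonincreasing in $d_l$ for every $l\ne j$.

Now condition on $D_j=d_j$. The variables $\epsilon_1$ and $-\epsilon_l$, $l\in\mathcal C\setminus\{j\}$, remain independent. Each remaining coordinate $D_l=\epsilon_1+(-\epsilon_l)$ is nondecreasing in them. With $d_j$ fixed, $G(D)$ is therefore nondecreasing in these variables, and $\psi_j(D)$ is nonincreasing. Harris's inequality gives

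$$
E[G\psi_j\mid D_j]\le E[G\mid D_j]\,s_j.
$$

Taking expectations and summing over $j$ proves (4).

For (5), take $G=\Phi'(\psi)$, using the right derivative. By convexity and (4),

$$
E\Phi\Big(\sum_js_j\Big)-E\Phi(\psi)\ge E\Big[\Phi'(\psi)\Big(\sum_js_j-\psi\Big)\Big]\ge0.\qquad\square
$$

### A.3 Proof of Proposition 1

By (F3), it suffices to treat smoothed laws. Taking $G=\psi$ in (4) gives

$$
J_c=E\psi^2\le\sum_jE[\psi s_j]=\sum_jEs_j^2=\sum_jJ_j.
$$

The same proof gives $J_S\le\sum_{j\in S}J_j$ for every $S$.

For the equality case, centering does not affect information. So let $\epsilon_k$ be exponential with rate $b_k=1/\sigma_k$, and put $B=\sum_{j\in S}b_j$. The density of $(D_j)_{j\in S}$ is proportional to

$$
\exp\Big\{\sum_{j\in S}b_jd_j-(b_1+B)\max\big(0,\max_{j\in S}d_j\big)\Big\}.
$$

Its score is $(b_1+B)\,1\{\max_jd_j>0\}-B$. The event in the indicator has probability $B/(b_1+B)$. By (F1), $J_S=b_1B$, which is additive over $j\in S$. $\square$

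### A.4 Proof of Proposition 2

Let $M_c$ be the value of $M$ for the array of all comparison noises of $n/2$ users. Let $M_j$ be its value for comparison $j$ on those users.

For smoothed laws, apply (5) with $\Phi(z)=|z+\text{constant}|$ to one user at a time, conditioning on the others. This gives

$$
E\Big|\sum_i\psi(D_i)\Big|\le E\Big|\sum_i\sum_js_j(D_{i,j})\Big|\le\sum_jE\Big|\sum_is_j(D_{i,j})\Big|.
$$

By (F1) and (F3), all log-concave noise laws therefore satisfy

$$
M_c\le\sum_jM_j. \tag{10}
$$

To bound $R_c$ below, set $\alpha_k=\beta_k=0$ for $k\ge2$. The two arms of experiment 1 are then independent location problems with parameters $\theta_\pm=\alpha_1\pm\beta_1$. Give these parameters independent uniform priors on $[-L,L]$. Their posteriors are independent, and $\beta_1=(\theta_+-\theta_-)/2$. Letting $L\to\infty$, Lemma 2 gives

$$
R_c\ge\frac1{24M_c^2}.
$$

To bound $R_j$ above, divide the users into four cells by $(x_{i,1},x_{i,j})$. For $j=0$, use $(x_{i,1},x_{i,2})$ instead. Each cell has $n/4$ users, so by (F2) its value of $M$ is at least $M_j/2$. Pitman's estimator of the cell mean of comparison $j$ thus has variance at most $8/M_j^2$.

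Combine the four estimators with coefficients $x_{i,1}/4$. The result is unbiased for $\beta_1$, so $R_j\le2/M_j^2$. Together with (10),

$$
R_c^{-1/2}\le\sqrt{24}\sum_jM_j\le\sqrt{48}\sum_jR_j^{-1/2}.\qquad\square
$$

### A.5 Proof of Proposition 3

Suppose that the claim fails. Then there is a sequence of log-concave noise laws with $v_cJ_c>1+\eta$ and $\limsup v_jJ_j\le1$ for all $j$. By (F2) and (F3), we may take these laws to be smoothed, with variances tending to the prescribed ones. The numbers $v_j$ and $v_c$ continue to refer to the prescribed variances.

The fourth moment of a centered log-concave law is at most a universal constant times its squared variance. We may therefore pass to a subsequence along which each noise law converges weakly, together with its first two moments.

Integration by parts gives $E[s_jD_j]=1$. Hence

$$
E(s_j-D_j/v_j)^2=J_j-2/v_j+ED_j^2/v_j^2\longrightarrow0. \tag{11}
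$$

It also gives $E[s_je^{\mathrm itD_j}]=\mathrm it\,Ee^{\mathrm itD_j}$. By (11), the limiting characteristic function $\phi$ of $D_j$ satisfies $\phi'(t)=-v_jt\phi(t)$, so the limit of $D_j$ is normal. By Cramér's theorem, each $\epsilon_k$ converges in law to $N(0,\sigma_k^2)$.

The log-concave densities $p$ therefore converge almost everywhere and in $L^1$ to a nondegenerate normal density. Their scores $\psi$ converge pointwise to its score, whose second moment is $1/v_c$. For fixed $T>0$, it follows that

$$
\limsup\|\min(|\psi|,T)\|_2\le v_c^{-1/2}.
$$

To control the tail, put $\Lambda=\sum_jD_j/v_j$ and apply (5) with $\Phi(z)=(|z|-T)_+^2$. Then

$$
\|(|\psi|-T)_+\|_2\le\Big\|\sum_js_j-\Lambda\Big\|_2+\frac{\|\Lambda^2\|_2}{T}\le o(1)+\frac CT,
$$

by (11) and the fourth-moment bound. Thus $\limsup J_c^{1/2}\le v_c^{-1/2}+C/T$. Letting $T\to\infty$ contradicts $v_cJ_c>1+\eta$. The risk bound follows from (3). $\square$

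### A.6 Proof of Proposition 4

Set all parameters except $\beta_1$ to zero. Users whose first outcome is missing contribute independent data whose law does not involve $\beta_1$. They do not affect any Bayes risk.

Every other user contributes (8) for $j$ in some set $S_i$. By (F2) and Appendix A.3, the information in this location problem is at most

$$
\sum_iJ_{S_i}\le\sum_i\sum_{j\in S_i}J_j=\sum_{j:\,m_j>0}m_jJ_j.
$$

Lemma 2(a) completes the proof. $\square$

### A.7 Proof of Proposition 5

**Step 1. The noise laws.** Write $\chi(t)=e^{2\pi\mathrm it}$. Let $w$ be the probability density proportional to $\{\sin(\pi z/2)/z\}^4$. It is even and bounded, with finite variance $\omega^2$. Its transform $\hat w(t)=\int w(z)\chi(tz)\,dz$ vanishes for $|t|\ge1$. We also use the Fejér kernel

$$
F_N(t)=\sum_{|m|<N}(1-|m|/N)\chi(mt),\qquad 0\le F_N\le N.
$$

Set $N_r=2^r$ and $\ell_1=1$. Define frequencies and scales recursively by

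$$
a_{k,r}=\frac{(K+2)(2N_r)^{k-1}}{\ell_r}\quad(1\le k\le K),\qquad a_{0,r}=-\sum_{k=1}^Ka_{k,r},\qquad \ell_{r+1}=\frac1{N_r|a_{0,r}|}.
$$

Since $K\ge2$, we have $\ell_{r+1}\le\ell_r/N_r^2$.

Partition the positive integers into infinite sets $Q(l,q,b)$, indexed by $l\in\{0,\dots,K\}$ and integers $q,b\ge1$. For $r\in Q(l,q,b)$, put

$$
\varphi_{k,r}(z)=1\{k=l\}\,z^q/b.
$$

Choose a level $r_0\ge1$ and independent centered variables $Z_{k,r_0-1}$, $0\le k\le K$, with finite variances. Run $K+1$ independent Markov chains from these starting values. For $r\ge r_0$, given $Z_{k,r-1}=z'$, let $Z_{k,r}$ have density

$$
z\longmapsto\frac1{\ell_r}\,w\Big(\frac{z-z'}{\ell_r}\Big)\,F_{N_r}\big(a_{k,r}z-\varphi_{k,r}(z')\big). \tag{12}
$$

The conditional transform of the increment $Z_{k,r}-z'$ is

$$
\sum_{|m|<N_r}\Big(1-\frac{|m|}{N_r}\Big)\,\chi\big(m\{a_{k,r}z'-\varphi_{k,r}(z')\}\big)\,\hat w\big(\ell_r(t+ma_{k,r})\big). \tag{13}
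$$

For $|t|\le1/\ell_r$, only $m=0$ contributes, and (13) equals $\hat w(\ell_rt)$. So (12) is a probability density, and the increment has conditional mean zero and variance $\omega^2\ell_r^2$.

Each chain is thus an $L^2$-bounded martingale. Let $\epsilon_k$ be its limit, almost surely and in $L^2$. Then

$$
E(\epsilon_k-Z_{k,r})^2\le2\omega^2\ell_{r+1}^2. \tag{14}
$$

Define $\mathcal E$ to consist of all noise laws obtained by varying $r_0$ and the starting laws.

These laws have no atoms. Indeed, take $\delta=\ell_{r+1}N_r^{1/2}$. By (12), (14) and Chebyshev's inequality,

$$
P(\epsilon_k=z)\le\frac{2\delta\|w\|_\infty N_r}{\ell_r}+\frac{2\omega^2}{N_r}\longrightarrow0.
$$

**Step 2. Proper subsets see only added noise.** Let $B$ be a proper subset of $\{0,\dots,K\}$, and let $(t_k)_{k\in B}$ sum to zero. Given the past of all chains, the expectation of

$$
\chi\Big(\sum_{k\in B}t_k(Z_{k,r}-Z_{k,r-1})\Big)
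$$

is a product of sums (13). A term indexed by $(m_k)_{k\in B}$ can be nonzero only if $|t_k+m_ka_{k,r}|<1/\ell_r$ for every $k\in B$. Put $m_k=0$ outside $B$. Summing these constraints gives

$$
\frac{K+1}{\ell_r}>\Big|\sum_{k=0}^Km_ka_{k,r}\Big|=\frac{K+2}{\ell_r}\,\Big|\sum_{k=1}^K(m_k-m_0)(2N_r)^{k-1}\Big|.
$$

The last sum is an integer, so it is zero. Since $|m_k-m_0|<2N_r$, successive reduction modulo $2N_r$ shows that all $m_k$ equal $m_0$. At least one index lies outside $B$, so all $m_k$ are zero.

The conditional expectation is therefore the constant $\prod_{k\in B}\hat w(\ell_rt_k)$. Iterating over $r$ and passing to the limit shows that the differences among $(\epsilon_k)_{k\in B}$ have the same joint law as the differences among

$$
Z_{k,r_0-1}+\sum_{r\ge r_0}\ell_rW_{k,r},\qquad k\in B. \tag{15}
$$

Here the $W_{k,r}$ have density $w$ and are independent of each other and of the starting values.

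Choose $r_0$ so large that $\kappa=\omega^2\sum_{r\ge r_0}\ell_r^2\le\eta\min_k\sigma_k^2$. Start chain $k$ from $N(0,\sigma_k^2-\kappa)$, so that $\epsilon_k$ has variance $\sigma_k^2$. The $k$-th variable in (15) is distributed as $N(0,(1-\eta)\sigma_k^2)$ plus independent noise.

For $S\subsetneq\mathcal C$, take $B=S\cup\{1\}$. By (F2), $J_S$ is at most its value for those normal laws, which is $1/\{(1-\eta)v_S\}$. The argument applies to any target experiment. Together with (3), this proves (ii).

**Step 3. Each component encodes its own value.** At $t=a_{k,r}$, only $m=-1$ contributes to (13). Hence

$$
E\,\chi\big(a_{k,r}Z_{k,r}-\varphi_{k,r}(Z_{k,r-1})\big)=1-1/N_r.
$$

The variable inside this expectation has modulus one, so its mean squared distance from $1$ is $2/N_r$. These numbers are summable, so the variable tends to $1$ almost surely.

By (14), $E[a_{k,r}^2(\epsilon_k-Z_{k,r})^2]\le2\omega^2/N_r^2$. Thus $a_{k,r}(\epsilon_k-Z_{k,r})\to0$ almost surely as well. Since $Z_{k,r-1}\to\epsilon_k$, we conclude that $\epsilon_k$ lies almost surely in the Borel set $E_k$ of all $z$ such that, for every $(l,q,b)$,

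$$
\chi(a_{k,r}z)\longrightarrow\chi\big(1\{k=l\}\,z^q/b\big)\qquad\text{as }r\to\infty\text{ in }Q(l,q,b). \tag{16}
$$

The sets $E_k$ depend on neither $r_0$ nor the starting laws.

Let $\mathcal G$ be the Borel set of arrays $(z_{i,k})_{1\le i\le n,\,0\le k\le K}$ with $z_{i,k}\in E_k$ whose entries are linearly independent over $\mathbb Q$. The noise terms are independent and atomless. Hence their array belongs to $\mathcal G$ with probability one, for every member of $\mathcal E$.

**Step 4. Decoding.** Under Assumption 1, the projection onto the span of $\mathbf 1_n,\mathbf x_1,\dots,\mathbf x_K$ has all diagonal entries equal to $(K+1)/n<1$. The orthogonal complement is therefore a rational subspace contained in no coordinate hyperplane. It contains a vector $\lambda\in\mathbb Z^n$ with no zero entry.

Suppose that the data arise from some parameters and some $z\in\mathcal G$:

$$
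y_{i,k}=\alpha_k+x_{i,k}\beta_k+z_{i,k}-z_{i,0}.
$$

The choice of $\lambda$ and the definition of $a_{0,r}$ give

$$
\sum_{k=1}^Ka_{k,r}\sum_i\lambda_iy_{i,k}=\sum_i\lambda_i\sum_{k=0}^Ka_{k,r}z_{i,k}.
$$

Apply $\chi$ and let $r\to\infty$ in $Q(l,q,b)$. Since the $\lambda_i$ are integers, (16) shows that the limit is $\chi(b^{-1}\sum_i\lambda_iz_{i,l}^q)$. This number is thus determined by the data.

Suppose that $z'\in\mathcal G$, with possibly different parameters, gives the same data. Then $\sum_i\lambda_i\{z_{i,l}^q-(z'_{i,l})^q\}$ lies in $b\mathbb Z$ for every $b$, so it is zero. This holds for all $q\ge1$, and trivially for $q=0$. Polynomial interpolation now gives equality of the signed measures

$$
\sum_i\lambda_i\delta_{z_{i,l}}=\sum_i\lambda_i\delta_{z'_{i,l}}.
$$

The atoms on each side are distinct and have nonzero weights. Hence $z'_{i,l}=z_{\pi_l(i),l}$ for some permutation $\pi_l$.

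Fix $i$ and $k\ge1$, and choose another user $h$ in the same arm of experiment $k$. Computing $y_{i,k}-y_{h,k}$ in both ways gives

$$
z_{i,k}-z_{h,k}-z_{i,0}+z_{h,0}=z_{\pi_k(i),k}-z_{\pi_k(h),k}-z_{\pi_0(i),0}+z_{\pi_0(h),0}.
$$

Linear independence forces $\pi_k(i)=\pi_0(i)=i$. Thus $z'=z$. Since each experiment has two nonempty arms, the parameters agree too.

The map from $\mathbb R^{2K}\times\mathcal G$ to the data is therefore injective. By the Lusin–Souslin theorem, its inverse is Borel on its Borel image. The parameter component of this inverse, extended by zero elsewhere, is the estimator required in (i). $\square$

### A.8 Proof of Proposition 6

Take the laws constructed in Step 2 above. For $0<\nu<1$, replace $\epsilon_k$ by

$$
\sqrt{1-\nu}\,\epsilon_k+\sqrt\nu\,\sigma_kG_k,
$$

where the $G_k$ are independent standard normal variables. The variances are unchanged, and the new laws have smooth positive densities and finite Fisher informations. Each $D_j$ is still distributed as $N(0,(1-\eta)v_j)$ plus independent noise. This gives the two lower bounds.

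Consider a block of four users, one for each treatment combination. Let $\hat\beta$ be its linear collaborative estimator of $\beta_1$, and put

$$
C=\Big(\sum_ix_{i,1}x_{i,2}y_{i,k}\Big)_{k=1,2}.
$$

Both $C$ and $\hat\beta-\beta_1$ depend only on the noise. Two arrays in $\mathcal G$ with the same $C$ give the same data for suitable parameters, so they coincide by Step 4. At $\nu=0$, it follows that $\hat\beta-\beta_1=h(C)$ almost surely, for a square-integrable Borel function $h$.

Bounded continuous functions are dense in $L^2$ of the law of $C$. Choose such a function $h_0$ with

$$
E\{\hat\beta-\beta_1-h_0(C)\}^2<\eta v_c/4\qquad\text{at }\nu=0.
$$

The variable in braces is continuous in $L^2$ as a function of $\nu$, so the inequality also holds for some $\nu>0$. Fix this $\nu$.

The bias of $\hat\beta-h_0(C)$ does not depend on the parameters. Subtracting it gives an unbiased estimator with variance below $\eta v_c/4$. Every design satisfying Assumption 1 splits into $n/4$ such blocks. Averaging over them gives variance below $\eta v_c/n$. $\square$

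## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023), "Semi-parametric estimation of treatment effects in randomised experiments," *Journal of the Royal Statistical Society, Series B*, 85, 1615–1638.

Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2012), "Entropic instability of Cramér's characterization of the normal law," in *Selected Works of Willem van Zwet*, Springer.

Börgers, T., Hernando-Veciana, A., and Krähmer, D. (2013), "When are signals complements or substitutes?" *Journal of Economic Theory*, 148, 165–195.

Carlen, E. A. (1991), "Superadditivity of Fisher's information and logarithmic Sobolev inequalities," *Journal of Functional Analysis*, 101, 194–211.

Cramér, H. (1936), "Über eine Eigenschaft der normalen Verteilungsfunktion," *Mathematische Zeitschrift*, 41, 405–414.

Cule, M. and Samworth, R. (2010), "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electronic Journal of Statistics*, 4, 254–270.

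Efron, B. (1965), "Increasing properties of Pólya frequency functions," *Annals of Mathematical Statistics*, 36, 272–279.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967), "Association of random variables, with applications," *Annals of Mathematical Statistics*, 38, 1466–1474.

Fisher, W., Xu, M., Zhang, Q., Kang, L., and Deng, X. (2024), "Collaborative optimal design of controlled experiments with subject covariates," arXiv:2412.10213, revised version.

Kagan, A. M., Yu, T., Barron, A., and Madiman, M. (2013), "Contribution to the theory of Pitman estimators," arXiv:1302.3238.

Kechris, A. S. (1995), *Classical Descriptive Set Theory*, Springer.

Keleti, T. (1998), "A 1-dimensional subset of the reals that intersects each of its translates in at most a single point," *Real Analysis Exchange*, 24, 843–844.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, 34, 335–343.

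Radaelli, M., Landi, G. T., Modi, K., and Binder, F. C. (2022), "Fisher information of correlated stochastic processes," arXiv:2206.00463.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Stam, A. J. (1959), "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 2, 101–112.

Zhang, Q., Kang, L., and Deng, X. (2024), "Collaborative analysis for paired A/B testing experiments," arXiv:2407.05400.

Zygmund, A. (1959), *Trigonometric Series*, 2nd ed., Cambridge University Press.
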